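\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}
\newenvironment{namedcon}[1]{\renewcommand\thecondition{#1}\condition}{\endcondition}
\newcommand{\cM}{\mathcal M}
\newcommand{\bM}{\mathbb M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dX}{d_{\mathcal M}}
\newcommand{\dY}{d_{\mathbb M}}
\newcommand{\Alex}{\mathrm{Alex}(d,D,v)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

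\title{Fr\'echet Regression with Alexandrov Predictors:\\
Semiconcave Functions and the Second-Order Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order theory of Fr\'echet regression relies on a smooth predictor space. On a singular space, every twice smooth function may be constant. We show that the second-order rate survives if twice smoothness is replaced by the weaker requirement of semiconcavity. On every compact Alexandrov space of dimension $d\ge2$ with curvature bounded below, with or without boundary, the uniformly bounded, Lipschitz and semiconcave functions have $L^2$ bracketing entropy of exact order $\eps^{-d/2}$, which is Bronshtein's Euclidean order. Consequently, the minimax integrated squared error for regression on this class, under the uniform design, is of order $n^{-4/(d+4)}$, whereas linear smoothers cannot improve on $n^{-3/(d+3)}$. The upper bound allows any design if $d\le3$, and any design density in $L^q$ with $q>d/4$ otherwise. It also covers compact metric response spaces, provided that the Fr\'echet function grows quadratically and the regression map has finitely many coordinates that are differences of semiconcave functions. The same upper bound holds for arbitrary boundedly supported designs on geodesically complete Hadamard spaces with $d$-dimensional covering numbers.
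\end{abstract}

\section{Introduction}\label{sec:intro}

Many of the spaces in which random objects live are not manifolds. Kendall's shape spaces for landmarks in three dimensions have singular points. So do the positive semidefinite matrices under the Bures--Wasserstein metric, the spaces of unlabeled networks, and the space of phylogenetic trees. In place of smoothness, these spaces have a one-sided curvature bound in the sense of Alexandrov. It is a lower bound in the first three examples and an upper bound in the last.

Petersen and M\"uller (2019) introduced Fr\'echet regression for metric responses and Euclidean predictors. Finite-sample bounds in that setting are given by Sch\"otz (2022) and, with matching lower bounds, by Im and Kurisu (2026). Im and Jeon (2026) allow the predictor to lie on a $d$-dimensional Riemannian manifold and obtain the second-order rate, which is $n^{-4/(d+4)}$ in squared distance; see also Im (2026) for products of spheres. Their construction needs normal coordinates, a smooth volume density and a positive injectivity radius, and they do not prove a lower bound.

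For predictors in a general metric space, Tucker and Wu (2025) and Sch\"otz (2026) study local constant estimators under H\"older conditions of order at most one. The resulting rate is at best $n^{-2/(d+2)}$. Heat-kernel methods handle higher smoothness on certain metric measure spaces (Castillo, Kerkyacharian and Picard, 2014). However, the most basic functions on a curved space, the squared distances, have creases along cut loci. A crease has $L^2$ smoothness only $3/2$, so that approach does not give the second-order rate for such functions.

This leaves open whether the second-order rate depends on the smooth structure of the predictor space or only on a curvature bound. The answer has to involve a new function class, because on some convex surfaces the twice smooth functions are all constant (Remark~\ref{rem:trivial}). We use semiconcave functions, whose second derivatives along geodesics are bounded from above only, and their differences. In Euclidean space the size of this class is given by the entropy theorem of Bronshtein (1976), which underlies minimax theory for convex regression (Han and Wellner, 2016). We are not aware of an earlier version of that theorem for general Alexandrov spaces.

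We prove three results. First, on every compact Alexandrov space of dimension $d\ge2$ with curvature bounded below, the semiconcave class has bracketing entropy of exact order $\eps^{-d/2}$ in $L^p$ whenever $(d-4)p<2d$, and in the supremum norm if $d\le3$. This range contains $p=2$ in every dimension. The constants depend only on $p$, the dimension, the diameter and lower bounds for curvature and volume. Thus, even on manifolds, neither an upper curvature bound nor an injectivity radius enters. A shorter argument gives the upper bound, in the supremum norm, on geodesically complete Hadamard spaces with $d$-dimensional covering numbers. Second, under the design and response conditions of Section~\ref{sec:rate}, a sieve Fr\'echet estimator has integrated squared error of order $n^{-4/(d+4)}$. Third, on each space of the first kind, with uniform design and real responses, this rate is minimax, and every linear smoother is slower by a power of $n$. This includes the local constant and local linear estimators.

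The entropy proof has two steps. Locally, we recover a function from the maxima of a $d$-parameter family of perturbations. This adapts the projection arguments of Dudley (1974) and Bronshtein (1976), and it uses Perelman's method of building strongly concave functions from distance functions (Perelman, 1994; Petrunin, 2007). Globally, the local construction is available on a ball of radius $\rho$ unless the center lies in a set of volume $O(\rho^2)$. We deduce this from a theorem of Li and Naber (2020). We then let the accuracy deteriorate toward that set, in the spirit of Gao and Wellner (2017). Codimension two is what makes the resulting sum converge for $p=2$ in all dimensions. Since the boundary has codimension one, it cannot be discarded and must be covered by the local construction.

Section~\ref{sec:prelim} collects the geometry that we use. Section~\ref{sec:setting} defines the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendices.

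\section{Preliminaries on Alexandrov Geometry}\label{sec:prelim}

Throughout, $(\cM,\dX)$ is a complete geodesic space. Geodesics are shortest paths with unit speed, and $B(x,r)$ is an open ball.

\subsection{Semiconcave Functions}

For a locally Lipschitz function $f$, we write $f''\le\lambda$ if $t\mapsto f(\gamma(t))-\lambda t^2/2$ is concave for every geodesic $\gamma$. Second derivatives along geodesics are understood as measures. Define
\begin{align*}
\cS:=\{f:\cM\to[-1,1]\ :\ f\text{ is $1$-Lipschitz and }f''\le1\}.
\end{align*}
This class is closed under mixtures and infima. On a closed Riemannian manifold it contains a positive multiple of every $C^2$ function. On a compact space with curvature bounded below it contains a fixed positive multiple of every squared distance $\dX^2(\cdot,p)$. In that case $\cS-\cS$ contains a positive multiple of every $C^2$ function of finitely many squared distances.

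\subsection{Spaces with Curvature Bounded Below}

For $d\ge2$, let $\Alex$ be the class of compact $d$-dimensional Alexandrov spaces with curvature at least $-1$, diameter at most $D$ and $d$-dimensional Hausdorff measure at least $v>0$. Any other lower curvature bound is reduced to this one by rescaling. Examples include closed Riemannian manifolds, convex bodies, their quotients by compact groups of isometries, and boundaries of convex bodies. In particular, Kendall's shape spaces and the Bures--Wasserstein space of matrices with trace at most one are covered. We write $\mu$ for Hausdorff measure normalized to have mass one, and $\partial\cM$ for the boundary, which may be empty.

We use the following known facts for $\cM\in\Alex$. Facts (F1)--(F3) are in Burago, Gromov and Perelman (1992).

\begin{itemize}
\item[(F1)] For $r\le1$ we have $cr^d\le\mu(B(x,r))\le Cr^d$, with constants depending on $d,D,v$. If $\cM_i\in\Alex$, $x_i\in\cM_i$ and $s_i\to0$, then a subsequence of $(s_i^{-1}\cM_i,x_i)$ converges in the pointed Gromov--Hausdorff sense to a $d$-dimensional Alexandrov space of nonnegative curvature.

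\item[(F2)] Angles are at least the corresponding comparison angles. The three angles between three directions at a point sum to at most $2\pi$. Away from $p$, the function $h=\dX(\cdot,p)$ satisfies $h''\le\coth h$. If $h=\dX(\cdot,E)$ for a closed set $E$, and $\xi$ is the direction of a shortest path from $z\notin E$ to $E$, then every geodesic $\gamma$ from $z$ satisfies
\begin{align}\label{eq:firstvar}
(h\circ\gamma)'(0+)\le-\cos\angle(\xi,\dot\gamma(0)).
\end{align}

\item[(F3)] Put $c_0:=1/(2\sqrt d)$. There is $\delta_d>0$ with the following property. Suppose that directions $\xi_1^\pm,\dots,\xi_d^\pm$ at a point satisfy $\angle(\xi_j^+,\xi_j^-)>\pi-\delta_d$, and that any two with different indices make an angle greater than $\pi/2-\delta_d$. Then every direction at that point makes an angle with cosine at least $c_0$ with one of them. (Otherwise a limit of tangent cones would have dimension at most $d$ and contain $d$ orthogonal lines. It would be $\R^d$, where the bound holds with $2c_0$.)

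\item[(F4)] Let $f$ be Lipschitz. For $\mu$-almost every $z$, we have $z\notin\partial\cM$, the tangent cone at $z$ is $\R^d$, and there is a vector $\nabla f(z)$ with $(f\circ\gamma)'(0+)=\langle\nabla f(z),\dot\gamma(0)\rangle$ for all geodesics from $z$. The directions of these geodesics are dense in the unit sphere (Otsu and Shioya, 1994; Bertrand, 2008).

\item[(F5)] If $\partial\cM\ne\emptyset$, then $b=\dX(\cdot,\partial\cM)$ satisfies $b''\le\tanh b\le1$ (Alexander and Bishop, 2003). A geodesic that starts outside $\partial\cM$ can meet $\partial\cM$ only at its final point. If the limit in (F1) has nonempty boundary, then the distance functions to the boundaries converge locally uniformly. The last statement follows from Perelman's stability theorem and the topological invariance of the boundary; see Kapovitch (2007).

\item[(F6)] For $\delta>0$ and $r\le1$, let $S_{\delta,r}$ be the set of points $x$ for which $B(x,r)$ is not within Gromov--Hausdorff distance $\delta r$ of a ball of radius $r$ in any product $\R^{d-1}\times Z$. Then the $r$-neighborhood of $S_{\delta,r}$ has $\mu$-measure at most $C(d,D,v,\delta)\,r^2$ (Li and Naber, 2020).
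\end{itemize}

\begin{remark}[Twice smooth functions can be constant]\label{rem:trivial}
Let $\cM$ be a convex surface with a dense set of vertices, and let $f$ be Lipschitz with $f''\le1$ and $(-f)''\le1$. The differential of $f$ at a vertex is affine along the geodesics of the tangent cone. As a function of the angle it solves $u''+u=0$ on a circle of length less than $2\pi$, so it vanishes. The norm of the gradient of a semiconcave function is lower semicontinuous (Petrunin, 2007). It is therefore zero everywhere, and $f$ is constant.
\end{remark}

\subsection{Hadamard Spaces}

A Hadamard space is a complete $\mathrm{CAT}(0)$ space. It is geodesically complete if every geodesic extends to a line, as is the case in phylogenetic tree space. In a Hadamard space, $(-\dX^2(\cdot,y))''\le-2$, equality holds in \eqref{eq:firstvar} when $E$ is a point, and
\begin{align}\label{eq:quad}
|\dX^2(z,y)-\dX^2(z,y')-\dX^2(z',y)+\dX^2(z',y')|\le2\,\dX(z,z')\,\dX(y,y');
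\end{align}
see Bridson and Haefliger (1999) and Sturm (2003).

\section{Problem Setting and Estimator}\label{sec:setting}

\subsection{Problem Setting}

Let $(\bM,\dY)$ be a compact metric space of diameter $\Delta$. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)\in\cM\times\bM$. The design distribution is $P_X$. The conditional Fr\'echet function and the regression map are
\begin{align*}
M_\oplus(x,y):=\E[\dY^2(Y,y)\mid X=x],\qquad m_\oplus(x):=\argmin_{y\in\bM}M_\oplus(x,y).
\end{align*}
The loss of an estimator $\hat m$ is
\begin{align*}
\mathrm{ISE}(\hat m):=\int\dY^2(\hat m(x),m_\oplus(x))\dd P_X(x).
\end{align*}

Fix coordinates $\iota=(\iota_1,\dots,\iota_k):\bM\to\R^k$ with $\dY(y,y')\le\|\iota(y)-\iota(y')\|_2$. For a closed Riemannian manifold, a sufficiently large multiple of any smooth embedding will do. For $L>0$, define
\begin{align*}
\mathcal R:=\{m:\cM\to\bM\ :\ \iota_l\circ m\in L(\cS-\cS)\text{ for }l=1,\dots,k\}.
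\end{align*}

\subsection{Sieve Estimator}

The design conditions below specify a norm $\|\cdot\|_*$, which is either a supremum norm or an $L^p(\mu)$ norm. Put $\eps_n:=n^{-2/(d+4)}$. Let $\mathcal R_n\subset\mathcal R$ be an $\eps_n$-net of smallest cardinality for the distance $\|\dY(m,m')\|_*$. The entropy theorems below show that it is finite. The estimator is
\begin{align*}
\hat m_n\in\argmin_{m\in\mathcal R_n}\ \frac1n\sum_{i=1}^n\dY^2(Y_i,m(X_i)),
\end{align*}
with ties broken in a fixed order. It is always defined and measurable, and it does not use the design density.

\section{Asymptotic Theory}\label{sec:theory}

The prefix ``A'' marks conditions for a lower curvature bound and the prefix ``H'' marks conditions for Hadamard spaces. The letters G, D and M refer to geometry, design and the response model.

\subsection{Entropy of Semiconcave Functions}

Let $N_{[\,]}(\eps,\cS,\|\cdot\|)$ be the least number of brackets $\{f:l\le f\le u\}$ with $\|u-l\|\le\eps$ that cover $\cS$. For $p=\infty$, the norm of $L^p(\mu)$ is understood as the supremum norm.

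\begin{namedcon}{A-G}\label{con:AG}
The predictor space belongs to $\Alex$, where $d\ge2$.
\end{namedcon}

\begin{theorem}[Entropy under a lower curvature bound]\label{thm:entropy}
Assume Condition~\ref{con:AG}. Let $p\in[1,\infty)$ satisfy $(d-4)p<2d$, or let $p=\infty$ and $d\le3$. There are positive constants $c,C,\eps_0$, depending only on $d,D,v,p$, such that
\begin{align*}
c\,\eps^{-d/2}\le\log N_{[\,]}(\eps,\cS,L^p(\mu))\le C\eps^{-d/2},\qquad0<\eps\le\eps_0 .
\end{align*}
\end{theorem}

No assumption is made on the singular points. They may be dense, and $\cM$ need not be a topological manifold. By comparison, the bounded $1$-Lipschitz functions have entropy of order $\eps^{-d}$.

\begin{namedcon}{H-G}\label{con:HG}
The predictor space is a geodesically complete Hadamard space. The set $\cK\subset\cM$ and the constants $A,d>0$ are such that, for every $r\le1$, the $2$-neighborhood of $\cK$ has an $r$-net of at most $Ar^{-d}$ points.
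\end{namedcon}

\begin{theorem}[Entropy on Hadamard spaces]\label{thm:hadamard}
Assume Condition~\ref{con:HG}. Then the restrictions of $\cS$ to $\cK$ satisfy $\log N_{[\,]}(\eps,\cS|_\cK,\|\cdot\|_\infty)\le C(A,d)\,\eps^{-d/2}$ for all $\eps>0$.
\end{theorem}

\begin{remark}[Dimension alone is not enough]
Fix $d>1$ and glue segments of lengths $j^{-1/d}$, $j\ge1$, at a common endpoint. This compact Hadamard space has covering numbers $O(r^{-d})$. Every function that vanishes at the center and has slope $0$ or $-1$ on each segment lies in $\cS$. Hence the entropy in the supremum norm is at least of order $\eps^{-d}$, and geodesic completeness cannot be omitted from Theorem~\ref{thm:hadamard}.
\end{remark}

\subsection{Convergence Rate}\label{sec:rate}

\begin{namedcon}{A-D}\label{con:AD}
If $d\le3$, then $P_X$ is arbitrary, and $\|\cdot\|_*$ is the supremum norm. If $d\ge4$, then $\|\mathrm dP_X/\mathrm d\mu\|_{L^q(\mu)}\le A$ for some finite $q>d/4$, and $\|\cdot\|_*$ is the norm of $L^p(\mu)$ with $p=2q/(q-1)$.
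\end{namedcon}

\begin{namedcon}{H-D}\label{con:HD}
The distribution $P_X$ is concentrated on $\cK$, and $\|\cdot\|_*$ is the supremum norm on $\cK$.
\end{namedcon}

Neither condition asks for a design density that is continuous or bounded away from zero.

\begin{namedcon}{M}\label{con:M}
The map $m_\oplus$ belongs to $\mathcal R$. There are $\lambda_1,\lambda_2>0$ such that, for $P_X$-almost every $x$ and every $y\in\bM$,
\begin{align*}
\lambda_1\dY^2(y,m_\oplus(x))\le M_\oplus(x,y)-M_\oplus(x,m_\oplus(x))\le\lambda_2\dY^2(y,m_\oplus(x)).
\end{align*}
\end{namedcon}

The first inequality is the usual quadratic margin condition. The second is automatic when $\bM$ is a closed Riemannian manifold, because $M_\oplus(x,\cdot)$ is then uniformly semiconcave and has an interior minimum. For a convex set $\bM\subset\R^k$, both hold with $\lambda_1=\lambda_2=1$. Smoothness is required of $m_\oplus$ only. The conditional laws need not be dominated, and they need not vary continuously with $x$.

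\begin{theorem}[Integrated convergence rate]\label{thm:rate}
Assume Condition~\ref{con:M}, together with either Conditions~\ref{con:AG} and~\ref{con:AD} or Conditions~\ref{con:HG} and~\ref{con:HD}. For every $n\ge1$ and $t>0$, with probability at least $1-2e^{-t}$,
\begin{align*}
\mathrm{ISE}(\hat m_n)\le C\left(n^{-4/(d+4)}+\frac tn\right).
\end{align*}
In particular, $\E\,\mathrm{ISE}(\hat m_n)\le C'n^{-4/(d+4)}$. The constants depend only on $k,L,\Delta$ and the constants in the conditions.
\end{theorem}

The use of an integrated loss is essential. In $\R^d$, the concave functions $-\|x\|_2$ and $-\max(\|x\|_2,r)$ differ by $r$ at the origin and agree outside $B(0,r)$. Hence the worst-case pointwise rate is no better than for Lipschitz functions.

\subsection{Minimax Lower Bounds}

Let $\mathcal P$ be the set of models in which $X\sim\mu$, $Y\in\{0,1\}$, and $m_\oplus(x)=\E[Y\mid X=x]$ belongs to $\cS$ and takes values in $[1/4,3/4]$. These models satisfy Conditions~\ref{con:AD} and~\ref{con:M} with $\bM=[0,1]$. A \emph{linear smoother} is an estimator $\hat m(x)=\sum_iw_i(x;X_1,\dots,X_n)Y_i$ with arbitrary measurable real weights. For responses in $\R$, the local constant and local linear Fr\'echet estimators have this form whenever the bandwidth does not depend on the responses.

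\begin{theorem}[Lower bounds on each Alexandrov space]\label{thm:lower}
Assume Condition~\ref{con:AG}. There is $c=c(d,D,v)>0$ such that, for all $n\ge1$,
\begin{align*}
\inf_{\hat m}\ \sup_{\mathcal P}\ \E\,\mathrm{ISE}(\hat m)\ge c\,n^{-4/(d+4)},\qquad
\inf_{\hat m\ \mathrm{linear}}\ \sup_{\mathcal P}\ \E\,\mathrm{ISE}(\hat m)\ge c\,n^{-3/(d+3)}.
\end{align*}
\end{theorem}

By Theorems~\ref{thm:rate} and~\ref{thm:lower}, the minimax risk over $\mathcal P$ has exact order $n^{-4/(d+4)}$ on every space in $\Alex$, including the surfaces of Remark~\ref{rem:trivial}. The gap for linear smoothers is analogous to the one that Donoho and Johnstone (1998) found for spatially inhomogeneous classes on an interval.

\subsection{Empirical Transport Costs}

Bronshtein's theorem also governs the estimation of quadratic transport costs on Euclidean domains and smooth manifolds (Chizat et al., 2020; Hundrieser, Staudt and Munk, 2024). Theorem~\ref{thm:entropy} carries their argument over to singular spaces.

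\begin{corollary}\label{cor:ot}
Assume Conditions~\ref{con:AG} and~\ref{con:AD}. Let $P_n$ be the empirical measure of $X_1,\dots,X_n$, and let $W_2$ be the $2$-Wasserstein distance. With $Q$ ranging over all probability measures on $\cM$,
\begin{align*}
\sup_Q|W_2^2(P_n,Q)-W_2^2(P_X,Q)|=
\begin{cases}
O_{\mathbb P}(n^{-1/2}),&d\le3,\\
O_{\mathbb P}(n^{-1/2}\log n),&d=4,\\
O_{\mathbb P}(n^{-2/d}),&d\ge5.
\end{cases}
\end{align*}
\end{corollary}

\section{Discussion and Future Work}\label{sec:discussion}

Under the stated design and response conditions, the second-order integrated rate requires neither a smooth predictor space nor a differentiable regression map. On a compact finite-dimensional space, a lower curvature bound suffices. The estimator must be nonlinear, because semiconcave functions can have creases at unknown locations.

The results have three limits. First, for $d\ge4$ we do not know whether Theorem~\ref{thm:entropy} holds in the supremum norm. A positive answer would remove the density assumption from Condition~\ref{con:AD}. Second, our constants depend on the lower volume bound, so they are not uniform along collapsing sequences of spaces. Third, the sieve estimator identifies the optimal rate but involves an exhaustive search. We make no claim of computational efficiency and report no numerical study.

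\appendix

\section{Auxiliary Geometric Results}\label{app:geometry}

In this appendix $\cM\in\Alex$. Unless stated otherwise, constants in the appendices depend only on $d,D,v$ and, where relevant, $p$.

\begin{definition}[Framed ball]\label{def:frame}
A ball $B(x,\rho)$ is \emph{framed} if there are $1$-Lipschitz functions $h_1,\dots,h_{2d}:\cM\to\R$ with $h_j''\le1/\rho$ such that every geodesic $\gamma$ starting in $B(x,\rho)\setminus\partial\cM$ satisfies
\begin{align}\label{eq:frame}
\min_j\,(h_j\circ\gamma)'(0+)\le-c_0 .
\end{align}
\end{definition}

This notion is invariant under rescaling of the space. A smaller concentric ball of a framed ball is framed.

\begin{lemma}[Almost split balls are framed]\label{lem:split}
There is $\delta=\delta(d,D,v)\in(0,1)$ such that $B(x,\delta r)$ is framed whenever $r\le\delta$ and $x\notin S_{\delta,r}$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $\delta_i\to0$, spaces $\cM_i\in\Alex$, radii $r_i\le\delta_i$ and points $x_i\notin S_{\delta_i,r_i}$ such that $B(x_i,\delta_ir_i)$ is not framed.

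\emph{Step 1: the limit space.} The ball $B(x_i,r_i)$ is $\delta_ir_i$-close to a ball in a product $\R^{d-1}\times Z_i$. The latter ball contains an open Euclidean segment of length $2r_i$ whose midpoint is the center. The point corresponding to $x_i$ is within $(1+O(\delta_i))r_i$ of both ends of this segment. By the parallelogram law it is within $O(\delta_i^{1/2}r_i)$ of the center.

Divide distances by $\delta_i^{1/4}r_i$. By (F1), a subsequence converges to a $d$-dimensional space, which is of the form $\R^{d-1}\times Z$. Then $Z$ is a one-dimensional Alexandrov space, that is, a line, ray, circle or segment. The tangent cone at the base point is therefore $\R^d$ or the half-space $\mathbb H:=\{u\in\R^d:u_d\ge0\}$. Rescaling further, sufficiently slowly, we obtain $s_i\to0$ with $\delta_ir_i/s_i\to0$ such that $(s_i^{-1}\cM_i,x_i)$ converges to $(\R^d,0)$ or to $(\mathbb H,0)$.

We now work in the rescaled spaces, whose curvature is at least $-s_i^2$. To reach a contradiction, it suffices to show that $B(x_i,\eta)$ is framed for some fixed $\eta>0$ and all large $i$.

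\emph{Step 2: the functions.} Let $e_1,\dots,e_d$ be the standard basis. For each of the points $\pm e_j$ that belongs to the limit space, choose points $p_j^\pm$, depending on $i$, that converge to it. Fix a smooth function $\chi$ on $[0,\infty)$ that is constant near $0$ and satisfies $0\le\chi'\le1$ and $\chi(t)=t$ for $t\ge1/2$. Put $h_j^\pm:=\chi(\dX(\cdot,p_j^\pm))$.

If the limit is $\mathbb H$, then $p_d^-$ is not defined, and we let $h_d^-$ be the distance to the boundary. By (F5), it satisfies $(h_d^-)''\le s_i$ and converges locally uniformly to $u_d$. In both cases (F2) shows that the $2d$ functions are $1$-Lipschitz, with second derivatives bounded above by an absolute constant. This constant is at most $1/\eta$ if $\eta$ is small.

\emph{Step 3: the directions.} Let $z\in B(x_i,\eta)$ lie outside the boundary. Let $\xi_j^\pm$ be the direction of a shortest path from $z$ to $p_j^\pm$, whenever this point is defined. The comparison angles converge to Euclidean angles, uniformly in $z$. Hence, for large $i$, the directions defined so far satisfy
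\begin{align}\label{eq:angles}
\angle(\xi_j^+,\xi_j^-)\ge\pi-C\eta,\qquad\angle(\xi_j^\pm,\xi_l^\pm)\ge\pi/2-C\eta\quad(j\ne l),
\end{align}
for all choices of signs.

If the limit is $\mathbb H$, let $\xi_d^-$ be the direction of a shortest path from $z$ to the boundary. The chosen geodesic from $z$ to $p_d^+$ has length at most $1+C\eta$, and $h_d^-$ increases along it by at least $1-C\eta$. Since $(h_d^-)''\le s_i$, the initial derivative is at least $1-C\eta$ for large $i$. By \eqref{eq:firstvar},
\begin{align*}
\angle(\xi_d^-,\xi_d^+)\ge\pi-C\sqrt\eta .
\end{align*}
For $j<d$, the bound of $2\pi$ in (F2), applied to $\xi_d^+,\xi_j^+,\xi_j^-$, gives $\angle(\xi_d^+,\xi_j^\pm)\le\pi/2+C\eta$. The triangle inequality for angles then gives $\angle(\xi_d^-,\xi_j^\pm)\ge\pi/2-C\sqrt\eta$.

In both cases, \eqref{eq:angles} thus holds for all $2d$ directions with $\sqrt\eta$ in place of $\eta$. Choose $\eta$ so small that (F3) applies. Then \eqref{eq:firstvar} yields \eqref{eq:frame}, and $B(x_i,\eta)$ is framed.
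\end{proof}

\begin{lemma}[The unframed set has codimension two]\label{lem:codim}
For $\rho\le1$, let $T_\rho$ be the set of $x$ for which $B(x,\rho)$ is not framed. The $\rho$-neighborhood of $T_\rho$ has measure at most $C\rho^2$. Consequently, for each $\theta\in(0,1]$, any subset of $T_\rho$ is covered by at most $C_\theta\rho^{2-d}$ balls of radius $\theta\rho$ with centers in that subset.
\end{lemma}

\begin{proof}
If $\rho\le\delta^2$, then $T_\rho\subset S_{\delta,\rho/\delta}$ by Lemma~\ref{lem:split}, and (F6) gives the volume bound. For $\rho>\delta^2$ the bound is trivial. For the covering, take a maximal $\theta\rho$-separated set in the given subset. The balls of radius $\theta\rho/2$ about its points are disjoint and lie in the $\rho$-neighborhood of $T_\rho$, so (F1) bounds their number.
\end{proof}

\section{Proof of the Entropy Upper Bounds}\label{app:entropy}

\begin{lemma}[Recovery from perturbed maxima]\label{lem:tilt}
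Let $\mathcal F$ be a class of continuous functions from $U\subset\cM$ to $[-1,1]$. Let $(\mathcal A,\varrho)$ be a metric space that has an $r$-net of at most $Kr^{-d}$ points for every $r\le1$. Let $g_a$, $a\in\mathcal A$, be bounded functions on $U$ such that:
\begin{itemize}
\item[(i)] $g_a-g_b$ is $\varrho(a,b)$-Lipschitz on $U$;
\item[(ii)] for each $f\in\mathcal F$ there is a dense set of points $z\in U$, each of which admits $a\in\mathcal A$ with
\begin{align*}
(f+g_a)(z')\le(f+g_a)(z)-\dX^2(z,z'),\qquad z'\in U.
\end{align*}
\end{itemize}
Then, for every $\eps>0$, the class $\mathcal F$ can be partitioned into at most $\exp\{C(K,d)\eps^{-d/2}\}$ sets of diameter at most $\eps$ in the supremum norm.
\end{lemma}

\begin{proof}
Put $u_f(b):=\sup_U(f+g_b)$, so that $|u_f(b)-u_{\tilde f}(b)|\le\|f-\tilde f\|_\infty$. Let $\mathcal A_j$ be a $2^{-j}$-net with at most $K2^{jd}$ points. Take $f,z,a$ as in (ii), and take $b\in\mathcal A_j$ with $\varrho(a,b)\le2^{-j}$. For every $z'\in U$,
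\begin{align*}
(f+g_b)(z')-(f+g_b)(z)\le2^{-j}\dX(z,z')-\dX^2(z,z')\le4^{-j-1}.
\end{align*}
Thus $f(z)\ge u_f(b)-g_b(z)-4^{-j-1}$, whereas $\tilde f(z)\le u_{\tilde f}(b)-g_b(z)$ for every $\tilde f\in\mathcal F$. By density, continuity and symmetry,
\begin{align}\label{eq:recover}
\|f-\tilde f\|_\infty\le\max_{b\in\mathcal A_j}|u_f(b)-u_{\tilde f}(b)|+4^{-j-1}.
\end{align}

We construct partitions into sets of diameter at most $2\cdot4^{-j}$, starting from the trivial partition at $j=0$. On a set of level $j-1$, each number $u_f(b)$ with $b\in\mathcal A_j$ ranges over an interval of length at most $8\cdot4^{-j}$. Cut each such interval into eight equal parts, and split the set accordingly. By \eqref{eq:recover}, the new sets have diameter at most $2\cdot4^{-j}$. The logarithm of the number of sets at level $j$ is at most $(\log8)\sum_{i=1}^jK2^{id}\le C(K,d)2^{jd}$. If $\eps<2$, take the first $j$ with $2\cdot4^{-j}\le\eps$. If $\eps\ge2$, the trivial partition suffices.
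\end{proof}

\begin{lemma}[Entropy on a framed ball]\label{lem:local}
There is $\theta=\theta(d)\in(0,1)$ with the following property. If $\cM\in\Alex$, $\rho\le1$ and $B(x,\rho)$ is framed, then for every $\eps>0$ the class $\{f-f(x):f\in\cS\}$ can be partitioned into at most $\exp\{C(d)(\rho/\eps)^{d/2}\}$ sets of diameter at most $\eps$ in the supremum norm on $B(x,\theta\rho)$.
\end{lemma}

\begin{proof}
Divide distances and function values by $\rho$, and subtract the values at $x$. Then $f$ and the $h_j$ are $1$-Lipschitz, vanish at $x$ and have second derivatives at most one, and \eqref{eq:frame} holds on $B(x,1)\setminus\partial\cM$. Put
\begin{align*}
R:=\frac2{c_0},\qquad\Lambda:=\frac{2(3+R)}{c_0^2},\qquad\eta:=\frac1{4d\Lambda},\qquad\theta:=\frac\eta2,\qquad U:=B(x,\theta).
\end{align*}
Geodesics between points of $U$ stay in $B(x,\eta)$, where $0\le\eta-h_j\le2\eta$. Define
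\begin{align*}
g:=\sum_{j=1}^{2d}\Big(\eta h_j-\frac{h_j^2}2\Big).
\end{align*}
Consider a geodesic between points of $U$ that starts outside $\partial\cM$. By (F5), \eqref{eq:frame} applies at all its points except possibly the last. Along this geodesic we therefore have
\begin{align}\label{eq:strong}
g''=\sum_j\big\{(\eta-h_j)h_j''-(h_j')^2\big\}\le4d\eta-c_0^2\le-c_0^2/2 .
\end{align}

Let $\mathcal A$ be the set of $a\in[0,\infty)^{2d}$ that have at most $d$ nonzero coordinates and satisfy $\sum_ja_j\le R$. Give it the $\ell^1$ metric. It is a finite union of $d$-dimensional simplices, so it has $r$-nets of size $C(d)r^{-d}$. Put $g_a:=\Lambda g+\sum_ja_jh_j$. Hypothesis (i) of Lemma~\ref{lem:tilt} clearly holds.

To check (ii), fix $f$ and let $z\in U$ be a point at which (F4) holds for $f$ and all the $h_j$. Such points are dense. By \eqref{eq:frame} and the density of geodesic directions, $\min_j\langle\nabla h_j(z),e\rangle\le-c_0$ for every unit vector $e$. Hence the convex hull of the vectors $\nabla h_j(z)$ contains the ball of radius $c_0$ about the origin of $\R^d$.

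The vector $V:=-\nabla f(z)-\Lambda\nabla g(z)$ has norm at most $1+4d\eta\Lambda=2$. If $V\ne0$, the ray through $V$ leaves the convex hull through a facet, at distance at least $c_0$ from the origin. By Carath\'eodory's theorem, the exit point is a convex combination of at most $d$ of the vectors $\nabla h_j(z)$. Thus $V=\sum_ja_j\nabla h_j(z)$ for some $a\in\mathcal A$. If $V=0$, take $a=0$.

Along a geodesic from $z$ to $z'\in U$, the function $f+g_a$ has initial derivative zero. By \eqref{eq:strong}, its second derivative is at most $1+R-\Lambda c_0^2/2=-2$. This proves (ii). Apply Lemma~\ref{lem:tilt} with accuracy $\eps/\rho$ and undo the rescaling.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:entropy}]
If $p<\infty$, choose $\beta\ge0$ with $1-4/d<\beta<2/p$. This is possible because $(d-4)p<2d$. If $p=\infty$ and $d\le3$, put $\beta:=0$. In both cases,
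\begin{align*}
\alpha:=2-d+(1+\beta)d/2>0 .
\end{align*}
Let $\eps<1/2$, and put $r_j:=2^{-j}$ and $\tau_j:=\eps r_j^{-\beta}$. Let $J$ be the first index with $r_J^{1+\beta}\le\eps$, so that $r_J\le\tau_J$.

\emph{The cover.} The sets $T_{r_j}$ decrease with $j$. Hence $\cM$ is the union of
\begin{align*}
E_0:=\cM\setminus T_1,\qquad E_j:=T_{r_{j-1}}\setminus T_{r_j}\quad(1\le j\le J),\qquad T_{r_J}.
\end{align*}
By Lemma~\ref{lem:codim}, and by (F1) for $j=0$, the set $E_j$ is covered by at most $Cr_j^{2-d}$ balls $B(x,\theta r_j)$ with $x\in E_j$. For these centers, $B(x,r_j)$ is framed. Call these the balls of level $j$. Also cover $T_{r_J}$ by at most $Cr_J^{2-d}$ balls of radius $r_J$. Call these the residual balls, and assign them level $J$. By (F1), the union of all balls of level $j$ has measure at most $Cr_j^2$.

\emph{The brackets.} Label each $f\in\cS$ as follows. For every ball of level $j$ with center $x$, record the integer $\lfloor f(x)/\tau_j\rfloor$. If the ball is not residual, also record the set containing $f-f(x)$ in the partition of Lemma~\ref{lem:local} with accuracy $\tau_j$.

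Two functions with the same label differ by at most $3\tau_j$ on every ball of level $j$. For residual balls this follows from the Lipschitz property and $r_J\le\tau_J$. The infimum $l$ and supremum $u$ of the functions with a given label are Lipschitz and form a bracket. For $p<\infty$,
\begin{align*}
\|u-l\|_{L^p(\mu)}^p\le C\sum_{j=0}^Jr_j^2\tau_j^p=C\eps^p\sum_{j=0}^Jr_j^{2-\beta p}\le C\eps^p .
\end{align*}
For $p=\infty$, we have $u-l\le3\eps$ everywhere.

\emph{The count.} The partitions from Lemma~\ref{lem:local} contribute at most
\begin{align*}
C\sum_{j=0}^Jr_j^{2-d}(r_j/\tau_j)^{d/2}=C\eps^{-d/2}\sum_{j=0}^Jr_j^\alpha\le C\eps^{-d/2}
\end{align*}
to the logarithm of the number of labels. The recorded integers contribute at most $C(J+1)r_J^{2-d}\log(1/\eps)$. By the choice of $J$, we have $J\le C\log(1/\eps)$ and
\begin{align*}
r_J^{2-d}=r_J^\alpha\,r_J^{-(1+\beta)d/2}\le C\eps^{\alpha/(1+\beta)}\eps^{-d/2}.
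\end{align*}
So this contribution is also at most $C\eps^{-d/2}$. Replacing $\eps$ by a constant multiple completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hadamard}]
Let $U$ and $\mathcal A$ be the open $1$- and $2$-neighborhoods of $\cK$. Put $g_y:=-\frac32\dX^2(\cdot,y)$ for $y\in\mathcal A$, and $\varrho:=3\dX$. Hypothesis (i) of Lemma~\ref{lem:tilt} is \eqref{eq:quad}.

Fix $f\in\cS$, $x\in U$ and $0<t<1/3$. The function $F:=f-\dX^2(\cdot,x)/(2t)$ is continuous, bounded above and strongly concave, so it has a maximizer $z$. The inequality $F(z)\ge F(x)$ gives $\dX(z,x)\le2t$. As $x$ and $t$ vary, the points $z$ that lie in $U$ are therefore dense in $U$. Fix one of them.

If $z=x$, put $y:=x$. Otherwise extend the geodesic from $z$ through $x$ to a point $y$ with $\dX(z,y)=\dX(z,x)/(3t)\le2/3$. Then $y\in\mathcal A$. The geodesics from $z$ to $x$ and to $y$ have the same direction. By the first variation formula, $g_y$ and $-\dX^2(\cdot,x)/(2t)$ have the same initial derivative along every geodesic from $z$. Since $z$ maximizes $F$, the initial derivative of $f+g_y$ is nonpositive. As $(f+g_y)''\le1-3=-2$, hypothesis (ii) follows. The infima and suprema of the sets given by Lemma~\ref{lem:tilt} are the required brackets.
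\end{proof}

\section{Proof of the Convergence Rates}\label{app:rate}

In this appendix, constants may depend on $k,L,\Delta$ and on all the constants in the conditions. For $d\ge4$, the inequality $q>d/4$ is equivalent to $(d-4)p<2d$ with $p=2q/(q-1)<\infty$. Hence Theorems~\ref{thm:entropy} and~\ref{thm:hadamard} and H\"older's inequality give, under either pair of conditions,
\begin{align}\label{eq:star}
\log N_{[\,]}(\eps,\cS,\|\cdot\|_*)\le C\eps^{-d/2}\quad(\eps\le1),\qquad\|\cdot\|_{L^2(P_X)}\le C\|\cdot\|_* .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For each $m\in\mathcal R$, fix representations $\iota_l\circ m=L(f_l-\tilde f_l)$ with $f_l,\tilde f_l\in\cS$. Label $m$ by $\eps$-brackets containing these $2k$ functions. Two maps with the same label satisfy $\|\dY(m,m')\|_*\le2kL\eps$. Take $\eps$ to be a small multiple of $\eps_n$, and choose one map for each label that occurs. This shows that
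\begin{align*}
\log|\mathcal R_n|\le C\eps_n^{-d/2}=Cn\eps_n^2 .
\end{align*}

For $m\in\mathcal R_n$, put $\ell_m:=\dY^2(Y,m(X))-\dY^2(Y,m_\oplus(X))$, and let $\bar\ell_m$ be its sample mean. Then $|\ell_m|\le\Delta^2$ and, by Condition~\ref{con:M},
\begin{align*}
\E\ell_m^2\le4\Delta^2\,\mathrm{ISE}(m)\le4\Delta^2\lambda_1^{-1}\,\mathcal E(m),\qquad\mathcal E(m):=\E\ell_m .
\end{align*}
By Bernstein's inequality and a union bound, with probability at least $1-2e^{-t}$,
\begin{align*}
|\bar\ell_m-\mathcal E(m)|\le\tfrac12\mathcal E(m)+\omega\quad\text{for all }m\in\mathcal R_n,\qquad\omega:=C\,\frac{\log|\mathcal R_n|+t}n .
\end{align*}
Choose $m_0\in\mathcal R_n$ within $\eps_n$ of $m_\oplus$. By \eqref{eq:star} and Condition~\ref{con:M}, $\mathcal E(m_0)\le C\eps_n^2$. On the event above,
\begin{align*}
\lambda_1\mathrm{ISE}(\hat m_n)\le\mathcal E(\hat m_n)\le2\bar\ell_{\hat m_n}+2\omega\le2\bar\ell_{m_0}+2\omega\le3\mathcal E(m_0)+4\omega\le C\Big(\eps_n^2+\frac tn\Big).
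\end{align*}
Integrating this tail bound gives the bound in expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ot}]
In the Kantorovich dual problem, the potential integrated against the first marginal may be taken of the form $f=\inf_y\{\dX^2(\cdot,y)-\phi(y)\}$, normalized to vanish at a fixed point. These functions lie in $C\cS$. The quantity in the corollary is therefore at most $C\sup_{f\in\cS}|\int f\dd(P_n-P_X)|$. The bracketing maximal inequality for bounded classes (van de Geer, 2000, Theorem~5.11) shows that, for any $\sigma_n\in(0,1/2]$, this supremum is
\begin{align*}
O_{\mathbb P}\Big(\sigma_n+n^{-1/2}\int_{\sigma_n}^1\sqrt{1+\log N_{[\,]}(\eps,\cS,L^2(P_X))}\dd\eps\Big).
\end{align*}
Use \eqref{eq:star}, with $\sigma_n\asymp n^{-1/2}$ for $d\le4$ and $\sigma_n\asymp n^{-2/d}$ for $d\ge5$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

Smooth bump functions need not exist on $\cM$. We instead add bumps to a fixed background function, whose concavity compensates for their singularities.

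By Lemma~\ref{lem:codim}, there is a framed ball $B(x_0,\rho_0)$ with $\rho_0=\rho_0(d,D,v)$. Normalize its functions by $h_j(x_0)=0$, and put
\begin{align*}
H:=(h_1,\dots,h_{2d},0):\cM\to\R^{2d+1},\qquad h:=\sum_jh_j .
\end{align*}
The last coordinate only serves to make the dimension odd. Fix a smooth radial function $\psi:\R^{2d+1}\to[0,1]$ that is supported in the unit ball, equals a constant $\psi_0>0$ on the ball of radius $1/2$, and satisfies $\|\nabla\psi\|_2\le1$ and $\|\nabla^2\psi\|_{\mathrm{op}}\le1$.

\begin{lemma}[A cube of semiconcave functions]\label{lem:cube}
There are positive constants $\kappa$ and $\bar r\le1$ such that, for each $r\le\bar r$, there are points $u_1,\dots,u_N\in H(\cM)$, with $N\ge cr^{-d}$, that have the following properties.
\begin{itemize}
\item[(a)] The sets $V_l:=\{\|H-u_l\|_2<r\}$ are disjoint and satisfy $\mu(V_l)\le Cr^d$. The sets $W_l:=\{\|H-u_l\|_2<r/2\}$ satisfy $\mu(W_l)\ge cr^d$.
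\item[(b)] Put $\psi_l:=\psi((H-u_l)/r)$. For every $\sigma\in\{0,1\}^N$, the function
\begin{align*}
m_\sigma:=\frac12+\kappa\Big(h+r^2\sum_l\sigma_l\psi_l\Big)
\end{align*}
belongs to $\cS$ and takes values in $[1/4,3/4]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z,z'\in B(x_0,c_0\rho_0/2)$ with $z\notin\partial\cM$, and put $t:=\dX(z,z')\le c_0\rho_0$. By \eqref{eq:frame}, there is an index $j$ with
\begin{align*}
h_j(z')-h_j(z)\le-c_0t+\frac{t^2}{2\rho_0}\le-\frac{c_0t}2 .
\end{align*}
By continuity, $\|H(z)-H(z')\|_2\ge c_0\dX(z,z')/2$ for all $z,z'$ in this ball. For small $r$, (F1) provides at least $cr^{-d}$ points of the ball whose images $u_l$ are $2r$-separated. The sets $V_l$ are then disjoint. At least half of them have measure at most $Cr^d$, and we keep only those. Since $H$ is $\sqrt{2d}$-Lipschitz, $W_l$ contains a ball of radius $r/(2\sqrt{2d})$. This proves (a).

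The expression in parentheses in (b) equals $\Phi\circ H$, where
\begin{align*}
\Phi(u):=\sum_ju^{(j)}+r^2\sum_l\sigma_l\,\psi\Big(\frac{u-u_l}r\Big)
\end{align*}
and $u^{(j)}$ denotes the $j$th coordinate. We have $0\le\partial_j\Phi\le2$ and $\|\nabla^2\Phi\|_{\mathrm{op}}\le1$. Along every geodesic,
\begin{align*}
(\Phi\circ H)''=\sum_{j\le2d}\partial_j\Phi\,h_j''+\langle H',\nabla^2\Phi\,H'\rangle\le4d/\rho_0+2d .
\end{align*}
The supremum norm and the Lipschitz constant of $\Phi\circ H$ are also bounded by constants. A sufficiently small $\kappa$ gives (b).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:entropy}]
For small $r$, the Varshamov--Gilbert bound gives at least $2^{N/8}$ vectors $\sigma$, any two of which differ in at least $N/8$ coordinates. The corresponding functions $m_\sigma$ are separated in $L^1(\mu)$ by at least $cNr^{d+2}\ge c'r^2$. Choose $r$ with $c'r^2=2\eps$. A bracket of $L^p(\mu)$-width $\eps$ contains at most one of these functions. Hence the entropy is at least $cN\ge c''\eps^{-d/2}$.
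\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Arbitrary estimators.} Each $m_\sigma$ defines a model in $\mathcal P$. Changing $\sigma_l$ changes $m_\sigma$ only on $V_l$, by a function whose squared $L^2(\mu)$ norm lies between $cr^{d+4}$ and $Cr^{d+4}$. All success probabilities lie in $[1/4,3/4]$, so the Kullback--Leibler divergence between the two sample distributions is at most $Cnr^{d+4}$. Take $r=c_1n^{-1/(d+4)}$, with $c_1\le\bar r$ so small that this divergence is at most $1/2$. Assouad's lemma bounds the minimax risk below by $cNr^{d+4}\ge c'n^{-4/(d+4)}$.

\emph{Linear smoothers.} Put $T:=1+\sqrt{2d}\,D$. For a unit vector $e\in\R^{2d+1}$ and $|t|\le T$, define
\begin{align*}
k_{e,t}:=|\langle e,H\rangle-t|,\qquad m^0:=\tfrac12+\kappa h,\qquad m^{e,t}:=m^0-\kappa k_{e,t}.
\end{align*}
The function $h-k_{e,t}$ is the minimum of two functions of the form $\sum_ja_jh_j+\mathrm{const}$ with $a_j\in[0,2]$. After decreasing $\kappa$ if necessary, $m^0$ and all the $m^{e,t}$ therefore define models in $\mathcal P$.

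Fix a linear smoother, and let $\mathcal W$ be its maximal risk over $\mathcal P$. Put
\begin{align*}
\nu_x(f):=f(x)-\sum_iw_i(x)f(X_i),\qquad Q(x):=\int\!\!\int_{-T}^T\nu_x(k_{e,t})^2\dd t\dd e,
\end{align*}
where $\mathrm de$ is the uniform probability measure on the sphere. Given the design, the mean squared error at $x$ under a regression function $m$ is at least $\nu_x(m)^2+\frac3{16}\|w(x)\|_2^2$. Since $\kappa\,\nu_x(k_{e,t})=\nu_x(m^0)-\nu_x(m^{e,t})$, we obtain
\begin{align}\label{eq:linrisk}
\E\int\big\{Q(x)+\|w(x)\|_2^2\big\}\dd\mu(x)\le C\,\mathcal W .
\end{align}

In odd dimension the Radon inversion formula is local (Helgason, 1999). It gives $\psi(u)=\int G(\langle e,u\rangle)\dd e$, where $G$ is a constant multiple of the derivative of order $2d$ of the Radon transform of $\psi$. In particular, $G$ is smooth and supported in $[-1,1]$. Since $G(s)=\frac12\int G''(t)|s-t|\dd t$, we have
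\begin{align*}
\psi_l=\frac1{2r^2}\int\!\!\int_{-T}^TG''\Big(\frac{t-\langle e,u_l\rangle}r\Big)\,k_{e,t}\dd t\dd e .
\end{align*}
By the Cauchy--Schwarz inequality, $|\nu_x(\psi_l)|\le Cr^{-3/2}Q(x)^{1/2}$.

Let $n_l$ be the number of design points in $V_l$. For $x\in W_l$,
\begin{align*}
\psi_0=\nu_x(\psi_l)+\sum_iw_i(x)\psi_l(X_i)\le Cr^{-3/2}Q(x)^{1/2}+n_l^{1/2}\|w(x)\|_2 .
\end{align*}
Hence $Q(x)+\|w(x)\|_2^2\ge c/(r^{-3}+n_l)$. We have $\E n_l\le Cnr^d$, and the union of the sets $W_l$ has measure at least $c$. By \eqref{eq:linrisk} and Jensen's inequality,
\begin{align*}
\mathcal W\ge\frac c{r^{-3}+nr^d}.
\end{align*}
Taking $r=\bar r\,n^{-1/(d+3)}$ completes the proof.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alexander, S. and Bishop, R. L. (2003). $\mathcal FK$-convex functions on metric spaces. \emph{Manuscripta Math.} 110.

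Bertrand, J. (2008). Existence and uniqueness of optimal maps on Alexandrov spaces. \emph{Adv. Math.} 219.

Bridson, M. R. and Haefliger, A. (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.

Bronshtein, E. M. (1976). $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17.

Burago, Yu., Gromov, M. and Perelman, G. (1992). A.~D.~Alexandrov spaces with curvature bounded below. \emph{Russian Math. Surveys} 47.

Castillo, I., Kerkyacharian, G. and Picard, D. (2014). Thomas Bayes' walk on manifolds. \emph{Probab. Theory Related Fields} 158.

Chizat, L., Roussillon, P., L\'eger, F., Vialard, F.-X. and Peyr\'e, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{Adv. Neural Inf. Process. Syst.} 33.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10.

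Gao, F. and Wellner, J. A. (2017). Entropy of convex functions on $\R^d$. \emph{Constr. Approx.} 46.

Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

Helgason, S. (1999). \emph{The Radon Transform}, 2nd ed. Birkh\"auser.

Hundrieser, S., Staudt, T. and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 60.

Im, C. J. (2026). Local Fr\'echet regression with polyspherical predictors: uniform convergence rates and factor selection. arXiv:2611.13240.

Im, C. J. and Jeon, J. M. (2026). Local Fr\'echet regression with Riemannian predictors. arXiv:2607.24293.

Im, C. J. and Kurisu, D. (2026). Robust local Fr\'echet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757.

Kapovitch, V. (2007). Perelman's stability theorem. \emph{Surveys in Differential Geometry} 11.

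Li, N. and Naber, A. (2020). Quantitative estimates on the singular sets of Alexandrov spaces. \emph{Peking Math. J.} 3.

Otsu, Y. and Shioya, T. (1994). The Riemannian structure of Alexandrov spaces. \emph{J. Differential Geom.} 39.

Perelman, G. (1994). DC structure on Alexandrov space. Preprint.

Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47.

Petrunin, A. (2007). Semiconcave functions in Alexandrov's geometry. \emph{Surveys in Differential Geometry} 11.

Sch\"otz, C. (2022). Nonparametric regression in nonstandard spaces. \emph{Electron. J. Stat.} 16.

Sch\"otz, C. (2026). Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338.

Tucker, D. C. and Wu, Y. (2025). Partially-global Fr\'echet regression. \emph{Statist. Sinica} 35.

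van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\endgroup

\end{document}
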